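# Density-Ratio Correction Does Not Break the Computational Curse of Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

If both the value function and the marginalized density ratio are realizable, off-policy policy optimization needs a number of samples that is only polynomial in the horizon $H$. For linear classes the running time is polynomial too. We show that the second statement fails once the linear ratio is clipped to an interval, although regression over this class takes polynomial time. Under a subexponential Learning Parity with Noise (LPN) assumption, evaluating a policy or finding a stationary policy to constant accuracy takes time $2^{\tilde\Theta(H)}$ from transitions and $2^{\tilde\Theta(\sqrt H)}$ from complete trajectories, up to factors polynomial in the dimension. The lower bounds hold with an exact two-dimensional linear critic, a known behavior policy, and concentrability arbitrarily close to one. The matching algorithm never uses the ratio class. For a succinct subclass, polynomial hardness of LPN already separates off-policy learning from regression.

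## 1 INTRODUCTION

Off-policy policy optimization improves a policy using data that another policy collected. Reweighting whole trajectories corrects the mismatch, at a cost exponential in the effective horizon $H=1/(1-\gamma)$. Marginalized importance sampling (MIS) was proposed to remove this *curse of horizon* (Liu et al., 2018). It learns the ratio between the occupancy of the target policy and the data distribution $\mu$, together with a value function. A representative objective is

$$
\max_{\theta}\max_{w\in\mathcal W}\min_{Q\in\mathcal Q}\ (1-\gamma)Q(s_0,\pi_\theta)+\mathbb E_\mu\Big[w\cdot\big(r+\gamma Q(s',\pi_\theta)-Q(s,a)\big)+\tfrac{\lambda_Q}{2}Q^2-\tfrac{\lambda_w}{2}w^2\Big].\tag{1}
$$

Huang and Jiang (2022) proved polynomial convergence rates for (1) when $\mathcal W$ and $\mathcal Q$ are linear, and asked whether convergence can be shown for richer classes. For classes that cannot even be fitted to labeled data, a negative answer would say little about reinforcement learning (RL). We therefore ask:

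> If both classes are realizable and easy to fit by supervised learning, does density-ratio correction remove the exponential dependence on the horizon from the running time?

We show that it does not, for (1) or for any other method. The paper has three parts.

**The Curse of Horizon in Running Time.** We keep $\mathcal Q$ linear, of dimension two, and let $\mathcal W$ consist of clipped linear functions. Polynomially many samples suffice, and both regression problems are easy. Nevertheless, under LPN the optimal dependence of the running time on $H$ is $2^{\tilde\Theta(H)}$ for transitions and $2^{\tilde\Theta(\sqrt H)}$ for trajectories (Section 3).

**Lower Bound: A Chain of Keys.** Known hardness results for fitting one such neuron rely on labels that the neuron does not fit. Here everything is exactly realizable, and samples from the target occupancy would reveal the neuron. We build a chain of levels, each with its own secret key. The part of each occupancy that reveals its key is produced by a transition encrypted under the previous key. The first level is too rare to appear in the data (Section 4).

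**Upper Bound: Power Tests.** Testing multi-step Bellman residuals against powers of value differences attains both exponents up to logarithmic factors. This algorithm ignores $\mathcal W$. In the worst case, therefore, a realizable ratio class saves essentially no time (Section 5).

### 1.1 Related works

Polynomial sample bounds under value and ratio realizability are due to Uehara et al. (2020) and Jiang and Huang (2020). For nonlinear classes they assume that a minimax problem can be solved. Van der Laan and Kallus (2026) need only ratio realizability, and repeatedly project onto the ratio class a function that need not belong to it. Our result shows that well-specified regression cannot in general replace such steps.

Without a ratio class, value realizability and concentrability are statistically insufficient (Foster et al., 2022), even with trajectories (Jia et al., 2024). We borrow two ideas from these works. The true dynamics can avoid a region that the aggregated dynamics reach, and slowing down the dynamics lets the behavior policy cut trajectories into uninformative pieces. Their obstacle is statistical and disappears once a small realizable ratio class is supplied. Positive results such as Tkachuk et al. (2024) and Zheng (2026) assume that $Q^\pi$ is linear for *all* policies. Like Huang and Jiang, we require realizability for the policy class being optimized.

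Golowich et al. (2024) gave the first cryptographic separation between RL and regression. It concerns exploration, and in their model offline RL with concentrability does reduce to regression. Rohatgi and Foster (2025) prove a separation for exploration in low-rank MDPs, and point to the lack of weight-function realizability as a possible cause. Our problem has realizable weights and involves no exploration.

We use the fact that a parity agrees with a polynomial of degree $\tilde O(\sqrt n)$ on most of the cube. Devices of this kind underlie hardness results for *misspecified* learning (Daniely, 2016; Diakonikolas et al., 2022; Rohatgi et al., 2025). Encrypting each key under the previous one, and removing the keys by a hybrid argument, is standard in cryptography. Table 1 in the Appendix compares the settings.

## 2 PRELIMINARY

### 2.1 Markov Decision Process

We consider a finite discounted MDP with rewards in $[0,1]$, a known initial state $s_0$, and $H=1/(1-\gamma)\ge2$. For a policy $\pi$, let $P^\pi$ be its state kernel, $Q^\pi$ and $V^\pi$ its value functions, and $J(\pi)=V^\pi(s_0)$. We write $Q(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}Q(s,a)$. The normalized state occupancy $d^\pi$ is the unique solution of

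$$d^\pi=(1-\gamma)\delta_{s_0}+\gamma\, d^\pi P^\pi .$$

In particular, $d^\pi P^\pi\le d^\pi/\gamma$.

The data come from a known Markov behavior policy $\pi_b$, and $\mu=d^{\pi_b}$. The state ratio is $w^\pi=d^\pi/\mu$. The state-action ratio in (1) is then $w^\pi(s)\pi(a|s)/\pi_b(a|s)$, so only $w^\pi$ needs to be modeled. We study two kinds of data.

* **Transitions:** independent tuples $(s,a,r,s')$ with $s\sim\mu$ and $a\sim\pi_b(\cdot|s)$.
* **Trajectories:** independent infinite trajectories of $\pi_b$ from $s_0$, of which the learner may read any prefixes.

Reading a step takes at least one unit of time. Stopping a trajectory at a geometric time gives a transition, so trajectories are at least as informative.

**Definition 2.1 (Function classes).** Fix $C>1$. Let $\phi_w(s)\in\mathbb R^d$ and $\phi_Q(s,a)\in\mathbb R^2$ be known features of norm at most one, and let $\mathrm{clip}_I$ be the projection onto a closed interval $I$. Set

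$$
\mathcal W=\{\mathrm{clip}_I(\phi_w^\top\zeta):\ I\subseteq[1/C,C],\ \|\zeta\|\le d\},\qquad \mathcal Q=\{Q_\xi=\phi_Q^\top\xi:\ \|\xi\|\le 2H\}.
$$

**Definition 2.2 (Tasks).** For a policy class $\Pi=\{\pi_\theta\}$ and accuracy $\varepsilon\in(0,1]$, the learner must do one of the following with probability at least $2/3$.

1. *Evaluation:* estimate $J(\pi_\theta)$ within $\varepsilon$, for a given $\theta$.
2. *Stationarity:* find $\theta$ with $|\nabla_\theta J(\pi_\theta)|\le\varepsilon$.
3. *Optimization:* find $\theta$ with $J(\pi_\theta)\ge\max_{\pi\in\Pi}J(\pi)-\varepsilon$.

### 2.2 Assumptions

The first three assumptions describe the instances. Making them restrictive only strengthens a lower bound.

**Assumption A (Policy class).** The parameter $\theta$ is scalar and $\pi_\theta$ is $2\pi$-periodic in $\theta$. The support of $\pi_\theta$ does not depend on $\theta$, and on it the first two derivatives of $\log\pi_\theta$ are bounded by one.

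**Assumption B (Realizability).** For every $\pi\in\Pi$, $Q^\pi\in\mathcal Q$ and $w^\pi\in\mathcal W$.

**Assumption C (Coverage).** For every $\pi\in\Pi$, both $\pi/\pi_b$ and $w^\pi\pi/\pi_b$ are at most $C$.

An LPN oracle has a uniform secret $u\in\mathbb F_2^n$. It returns pairs $(a,\langle a,u\rangle+e)$ with $a$ uniform and $e\sim\mathrm{Ber}(1/4)$. A *distinguisher* tries to tell it apart from an oracle that returns uniform pairs.

**Assumption LPN($\alpha$).** No distinguisher running in time $2^{n^\alpha}$ has advantage at least $1/n$ for all large $n$.

The best known algorithm takes time $2^{O(n/\log n)}$ (Blum et al., 2003), which is consistent with LPN($\alpha$) for every $\alpha<1$.

### 2.3 Useful Properties

The following facts are essentially known. We verify them in Appendix A.

**Property 2.3.** Under Assumptions A–C:

(a) All three tasks can be solved from $\mathrm{poly}(d,H,C,1/\varepsilon)$ transitions.

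(b) If the clip is removed from Definition 2.1, they can be solved in polynomial time.

(c) Under any input distribution, a member of $\mathcal W$ or $\mathcal Q$ can be learned in polynomial time from bounded labels whose conditional mean it is.

## 3 THE CURSE OF HORIZON IN RUNNING TIME

**Theorem 3.1.** Fix any $C>1$, and consider the instances that satisfy Assumptions A–C.

*Lower bounds.* Assume LPN($\alpha$) for some $\alpha\in(1/2,1)$. There are $\varepsilon,c>0$, depending only on $C$, such that for each of the three tasks:

(a) no algorithm solves it from transitions in time $\mathrm{poly}(d)\,2^{cH}$;

(b) no algorithm solves it from trajectories in time $\mathrm{poly}(d)\,2^{c\sqrt H}$.

*Upper bounds.* For every fixed $\varepsilon>0$, all three tasks can be solved without using $\mathcal W$. The time is $2^{O(H\log H)}$ from transitions and $2^{O(\sqrt{H\log H})}$ from trajectories.

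The lower bounds hold even if the learner knows $\mu$ and knows that $Q^\pi$ is one of two given functions. A clip is a constant plus the difference of two ReLUs. The bounds therefore apply to every ratio class containing these two-neuron networks.

In the hard instances $H$ is polylogarithmic in $d$, so the gap between samples and time is quasi-polynomial in $d$. If the ratio class is described succinctly, the same instances give a larger gap under a weaker assumption.

**Theorem 3.2.** Fix $C>1$ and $\alpha\in(0,1)$. There is a family of instances, indexed by $n$, with $H\le\mathrm{poly}(n)$ and states of $\mathrm{poly}(n)$ bits. It satisfies Assumptions A–C with a known subclass $\mathcal W_0\subset\mathcal W$, whose members can be evaluated in time $\mathrm{poly}(n)$. Moreover:

(a) all three tasks can be solved from $\mathrm{poly}(n,1/\varepsilon)$ transitions;

(b) well-specified regression over $\mathcal W_0$ under $\mu$ takes time $\mathrm{poly}(n,1/\varepsilon)$;

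(c) for a constant $\varepsilon$, solving any of the tasks from trajectories in time $\mathrm{poly}(n)$ gives a polynomial-time LPN distinguisher with advantage $1/n$. Under LPN($\alpha$), each task takes time $2^{\Omega(n^\alpha)}$.

## 4 LOWER BOUND: A CHAIN OF KEYS

Fix a rational $\kappa\in(0,1/10]$ with $(1+\kappa)^4\le C$, and put

$$b=\kappa/36,\qquad \lambda=1-b,\qquad \varepsilon_0=\kappa/5 .$$

The size parameters are $n$ and an odd number $L\le n$, both large in terms of $\kappa$, and a delay $\ell\in\{1,L\}$. Constants in $O(\cdot)$ may depend on $\kappa$. Set

$$H=\lceil 2/b^2\rceil L(2\ell+1),\qquad k=\lceil256\ln n\rceil,\qquad \delta=n^{-2}.$$

An instance is determined by keys $u_1,\dots,u_{L+1}\in\{1,2\}^n$ and a sign $\sigma\in\{\pm1\}$. We call a quantity *public* if it depends on neither the keys nor $\sigma$.

### 4.1 Profiles and Channels

A *content* is a tuple $x=(x^1,\dots,x^k)$ of blocks $x^p\in\{\pm1\}^{n\times2}$. Densities of contents are taken with respect to the uniform law $U$.

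A key selects one entry from each row of a block. Let $S_p$ be the sum and $\chi_p$ the product of the selected entries of $x^p$. A *label* of $x$ is a vector $y\in\{\pm1\}^k$ with independent coordinates, where $y_p=\chi_p$ with probability $3/4$.

Let $m$ be the least integer with $U(|S_1|>m)\le\delta4^{-k}/k$. Hoeffding's inequality gives $m=O(\sqrt{n\log n})$. For level $i$, with key $u_i$, define the *tail*

$$T_i=\{x:\max_p|S_p|>m\},$$

and define

$$
f_i(y)=\begin{cases}\mathbf 1\{\sum_p y_p\ge k/8\},& i\le L,\\ \mathbf 1\{y_1=1\},& i=L+1,\end{cases}\qquad F_i(x)=\mathbb E[f_i(y)\mid x],\qquad \bar f_i=\mathbb E_UF_i .
$$

Let $\mathsf A_i$ and $\mathsf B_i$ be the laws with densities proportional to $1-F_i$ and $F_i$. Both can be sampled by rejection from labeled uniform contents, without knowing the key. Put $\tau_i=\mathsf B_i(T_i)$.

The *channel* $\mathrm{Ch}_i(y)$ takes a label from level $i-1$ and outputs a content for level $i$. With probability $2^k\tau_i\mathbf 1\{y=(1,\dots,1)\}$ it samples $\mathsf B_i(\cdot\mid T_i)$. Otherwise it samples $\mathsf B_i(\cdot\mid T_i^c)$.

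The *profile* of level $i$ is

$$g_i=1+(\beta_i-1)F_i\mathbf 1_{T_i^c},\qquad \bar g_i=\mathbb E_Ug_i,$$

where $\beta_i$ is given by the next lemma.

**Lemma 4.1.** The channels are well defined, and $\bar f_i\le\delta$ for $i\le L$. There are public numbers $\beta_i=(1+\kappa)^{\pm1}(1+O(1/n))$, with the plus sign for odd $i$ and the minus sign for even $i$, such that:

(a) If $y$ is uniform, then $\mathrm{Ch}_{i+1}(y)$ has law $\mathsf B_{i+1}$.

(b) If $x$ has density $g_i/\bar g_i$ and $y$ is its label, then $\mathrm{Ch}_{i+1}(y)$ has density proportional to $g_{i+1}-(1-F_{i+1})$.

(c) If $x$ has density $g_{L+1}/\bar g_{L+1}$, then its label has $\mathbb Ey_1\le-\kappa/9$.

The profile $g_i$ is constant on the tail. This makes it a clipped polynomial of low degree, and it also exposes the key. By (b), the target policy reproduces this shape at the next level. By (a), the data, whose contents are uniform, show only a law that can be simulated without the key.

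### 4.2 The Hard Instances

The states are $s_0$, a sink $\bot$, and a *core* with two kinds of states:

* *line states* $(i,j,t,x)$, with level $i\in[L+1]$, height $j\in[L]$, position $t\in[\ell]$ and content $x$;
* *relays* $(j,z)$, with $j\in\{0,\dots,L+1\}$ and $z=\pm1$.

The *type* of a state is the state with its content deleted. Every state has an action `reset`. The state $s_0$ has four further actions $(a_1,a_2)\in\{0,1\}^2$. Every other state has one further action, `go`, which acts as follows.

1. For $t<\ell$, the state $(i,j,t,x)$ moves to $(i,j,t+1,x)$.
2. At $(i,j,\ell,x)$, the environment draws an unobserved label $y$ of $x$ under $u_i$.
   * If $i<L$, it moves to $(i+1,j,1,\mathrm{Ch}_{i+1}(y))$.
   * If $i=L$, it moves to $(L+1,j,1,x')$. Here $x'\sim\mathsf A_{L+1}$ with probability $1/(2\bar g_{L+1})$, and $x'=\mathrm{Ch}_{L+1}(y)$ otherwise.
   * If $i=L+1$, it moves to the relay $(j+v,z)$, for $v,z\in\{\pm1\}$, with probability
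$$\tfrac14\big[1+v(b+y_1/2)-z\,\sigma\varepsilon_0(h_{j+1}-h_{j-1})\,y_1\big].\tag{2}$$
3. A relay of height $j\in[L]$ moves to $(L,j,1,x')$ with $x'\sim\mathsf A_L$. The other relays and $\bot$ move to $\bot$.

In (2), $h_0,\dots,h_{L+1}\in[0,1]$ solve

$$h_0=0,\qquad h_{L+1}=1,\qquad h_j=\gamma^{2\ell+1}\Big(\tfrac{1+b}2h_{j+1}+\tfrac{1-b}2h_{j-1}\Big).\tag{3}$$

Thus the height performs a random walk. It drifts up when contents are uniform. By Lemma 4.1(c), it drifts down under the target policy.

**Entering the core.** From $s_0$, an action with $a_1=0$ leads to $\bot$, and one with $a_1=1$ leads to an entry law $\nu$. We prescribe the occupancy of the core and solve for $\nu$. Define $c_1=1$ and

$$
c_{i+1}(\bar g_{i+1}-1+\bar f_{i+1})=\gamma^\ell c_i\bar g_i\quad(i<L),\qquad c_{L+1}\bar g_{L+1}=\gamma^\ell c_L\bar g_L .\tag{4}
$$

Let $P$ be the `go` kernel restricted to the core. Let $\mathfrak m$ be the measure with density $\lambda^jc_i\gamma^{t-1}g_i$ on type $(i,j,t)$. Extend it to the relays, which are entered only from line states, by $\mathfrak m=\gamma\mathfrak mP$. Set

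$$E=\mathfrak m-\gamma\mathfrak mP,\qquad Z=E(\text{core}),\qquad \nu=E/Z .$$

**Policies.** The policy $\pi_\theta$ never resets. At $s_0$ it draws $a_1$ and $a_2$ independently, with means

$$\rho_1=\tfrac14\big(1+\tfrac\kappa8\cos\theta\big),\qquad \rho_2=\tfrac14\big(1+\tfrac\kappa8\sin\theta\big).$$

This class satisfies Assumption A. Let $\bar\pi$ be the same policy with $\rho_1=\rho_2=1/4$, and let $\bar P$ and $\bar d$ be its kernel and occupancy. Call a state *rare* if it is on level $1$ or is a relay of height $L+1$.

**Lemma 4.2.** The measure $\nu$ is a probability law on the types $(i,j,1)$ with $i\le L$. Its type probabilities are public, and type $(L,1,1)$ has probability at least $b^3/16$. On levels $i\ge2$ its content law is $\mathsf A_i$. On the core,

$$\bar d=\frac{(1-\gamma)\gamma}{4Z}\,\mathfrak m,\qquad d^{\pi_\theta}=4\rho_1\bar d .$$

Finally, $\bar d(\mathrm{rare})=O(\lambda^L)$.

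**The behavior policy.** We also prescribe $\mu$, and solve for the effect of `reset`.

* Put $\mu(s_0)=1-\gamma$.
* On level $i$, put $\mu=(1+\kappa)\bar d/g_i$ if $i$ is odd, and $\mu=\bar d/((1+\kappa)g_i)$ if $i$ is even.
* On relays, put $\mu(j,\pm1)=\frac12(\bar d(j,1)+\bar d(j,-1))$.
* Give the remaining mass to $\bot$.

Let $1-\kappa_b=(1+\kappa)^{-2}$. In each state, $\pi_b$ resets with probability $\kappa_b$ and otherwise follows $\bar\pi$. A reset draws the next state from

$$\mathsf R=\frac{\mu-(1-\gamma)\delta_{s_0}-\gamma(1-\kappa_b)\mu\bar P}{\gamma\kappa_b}.\tag{5}$$

**Lemma 4.3.** The law $\mu$ is public and has uniform contents. Moreover:

(a) There are public features with $d=2^{\lceil\sqrt n\ln^3n\rceil}$ such that $w^\pi\in\mathcal W$ for all $\pi\in\Pi$. Assumption C holds.

(b) $\mathsf R$ is a probability law with $\mathsf R(s_0)=0$, and $d^{\pi_b}=\mu$.

(c) The type probabilities of $\mathsf R$ are public. Its contents are uniform at positions $t\ge2$. At position $1$ of a level $i\ge2$, its content law is a public mixture of $\mathsf A_i$ and $\mathsf B_i$.

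**Rewards.** The relay $(j,z)$ pays $\frac12+\frac z4+\sigma\varepsilon_0\mathbf 1\{j=L+1\}$. Line states and $\bot$ pay $\frac12$. At $s_0$, a reset pays $0$ and the action $(a_1,a_2)$ pays $\Delta a_2$, where $\Delta$ is given by the next lemma.

**Lemma 4.4.** There is a public $\Delta\in[\varepsilon_0b^4/128,\ \varepsilon_0]$ for which

$$J(\pi_\theta)=\gamma H/2+\Delta(\sigma\rho_1+\rho_2).\tag{6}$$

There are public functions $Q^0,Q^1$ with $Q^\pi=Q^0+\sigma Q^1$ for all $\pi\in\Pi$. In particular, $Q^\pi\in\mathcal Q$ for public features $\phi_Q$.

### 4.3 The Sign Is Hidden

**Lemma 4.5.** There is $c_0=c_0(\kappa)\in(0,1]$ with the following property. Suppose a learner runs in time $T\le2^{c_0L}$, on transitions with $\ell=1$ or on trajectories with $\ell=L$. Suppose it outputs $\sigma$ with probability at least $2/3$ on every instance above. Then there is an LPN distinguisher with advantage at least $1/(8L)$ and running time $T\,\mathrm{poly}(d)$. If the learner never evaluates $\phi_w$, the running time is $T\,\mathrm{poly}(n)$.

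By (6), a solution to any of the three tasks reveals $\sigma$, and the lower bounds follow. The proofs are in Appendices B and C.

## 5 UPPER BOUND: POWER TESTS

Fix $\pi\in\Pi$ and write $V_\xi(s)=Q_\xi(s,\pi)$. The $M$-step Bellman operator is a contraction in $L_q(\mu)$ once $q$ is of order $(H/M)\log C$. The Bellman residual of a wrong candidate then correlates with the $(q-1)$-th power of its error. Weighted $L_q$ analyses go back to Munos (2007), and tests built from pairs of candidates to Xie and Jiang (2021).

**Algorithm 1 (Power Tests).** Input: an integer $M\le H$, a sample size $N$, and a grid of $\{\|\xi\|\le2H\}$.

1. Let $q$ be the least even integer with $q\ge\max\{2,\,8(H/M)\ln C\}$.
2. Draw $N$ independent segments $(s^{(0)},a^{(0)},r^{(0)},\dots,s^{(M)})$ of $\pi_b$, with $s^{(0)}\sim\mu$.
3. For each segment, form the residual
$$R_\xi=V_\xi(s^{(0)})-\prod_{t<M}\frac{\pi(a^{(t)}|s^{(t)})}{\pi_b(a^{(t)}|s^{(t)})}\Big(\sum_{t<M}\gamma^tr^{(t)}+\gamma^MV_\xi(s^{(M)})\Big).$$
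4. Let $\hat G(\xi,\xi')$ be the empirical mean of $\big(V_\xi(s^{(0)})-V_{\xi'}(s^{(0)})\big)^{q-1}R_\xi$.
5. Output $V_{\hat\xi}(s_0)$, where $\hat\xi\in\arg\min_\xi\max_{\xi'}\hat G(\xi,\xi')$ over the grid.

**Theorem 5.1.** Under Assumptions B and C, with a suitable sample size and grid, Algorithm 1 solves evaluation in time

$$(H/\varepsilon)^{O(1+(H/M)\log C)}\,C^{O(M)} .$$

Transitions allow $M=1$. Trajectories allow $M=\lceil\sqrt{H\ln H}\rceil$, which balances the two factors. Together with Lemma A.1, these choices give the upper bounds of Theorem 3.1. The proof is in Appendix D.

## 6 CONCLUSION

Realizable density ratios remove the curse of horizon from the sample complexity. Under LPN they do not remove it from the running time, even with a linear critic, nearly on-policy trajectories and an easily learned ratio class. A convergence theory for nonlinear MIS must therefore assume more than realizability and efficient regression.

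Three questions remain. (**i**) Our exponents match only up to logarithmic factors. (**ii**) For the full clipped linear class, we do not know whether the lower bounds persist when $H$ is polynomial in $d$. (**iii**) Our behavior policy takes an action that the target policies never take. The complexity with trajectories is open when the state-action ratio is also bounded below.

---

**Table 1: Comparison of guarantees for density-ratio correction.**

| Work | Ratio class | Value class | Samples | Time |
|---|---|---|---|---|
| Huang and Jiang (2022) | linear | linear | polynomial | polynomial |
| Uehara et al. (2020) | general | general | polynomial | uses a minimax solver |
| van der Laan and Kallus (2026) | log-ratio class | none | polynomial | uses KL projections |
| Foster et al. (2022); Jia et al. (2024) | none | small | superpolynomial | — |
| This paper, transitions | clipped linear | linear, dimension 2 | polynomial | $2^{\tilde\Theta(H)}$ under LPN |
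| This paper, trajectories | clipped linear | linear, dimension 2 | polynomial | $2^{\tilde\Theta(\sqrt H)}$ under LPN |

## A Proofs of the Useful Properties

**Lemma A.1.** Under Assumption A, stationarity and optimization reduce to $\mathrm{poly}(H/\varepsilon)$ evaluations, each with accuracy $1/\mathrm{poly}(H/\varepsilon)$.

*Proof.* Differentiating the likelihood of the first $t+1$ actions gives

$$|J'|\le\sum_t(t+1)\gamma^t=H^2,\qquad |J''|\le\sum_t(t+1)(t+2)\gamma^t=2H^3 .$$

For optimization, evaluate $J$ on a grid of $[0,2\pi]$, and take medians of repeated runs to control the failure probability. Smoothness gives $J'(\theta)^2\le4H^3(\max J-J(\theta))$, so stationarity follows from optimization. ∎

**Proof of Property 2.3.** (a) We use the estimator of Uehara et al. (2020). Put

$$\mathcal E(w,Q)=\mathbb E\Big[w(s)\tfrac{\pi(a|s)}{\pi_b(a|s)}\big(r+\gamma Q(s',\pi)-Q(s,a)\big)\Big].$$

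Then $\mathcal E(\cdot,Q^\pi)=0$ and $\mathcal E(w^\pi,Q)=(J(\pi)-Q(s_0,\pi))/H$. Let $\hat Q$ minimize the empirical version of $\max_{w\in\mathcal W}|\mathcal E(w,Q)|$. The error of $\hat Q(s_0,\pi)$ is at most $2H$ times the uniform deviation of the empirical $\mathcal E$. The summands are polynomially bounded and polynomially Lipschitz in $d+4$ parameters. Hoeffding's inequality on a net, followed by Lemma A.1, proves (a).

(b) Without the clip, the inner maximum is $d$ times the norm of an affine function of $\xi$. The estimator is then a convex program.

(c) For $\mathcal Q$ this is least squares. For $\mathcal W$ we use GLM-tron (Kakade et al., 2011). Given a known nondecreasing $1$-Lipschitz link, features of norm at most one, and bounded well-specified labels, it reaches squared error $\varepsilon$ under any input distribution. Its time is polynomial in the dimension, the label bound, $\|\zeta\|$ and $1/\varepsilon$. The map $\mathrm{clip}_I$ is such a link.

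If $I$ is unknown, use the L-Isotron algorithm of the same paper, which gives a polynomial guarantee for an unknown nondecreasing $1$-Lipschitz link. ∎

## B Missing Proofs for the Construction

### B.1 Proof of Lemma 4.1

The label of a uniform content is uniform. Hence $\bar f_{L+1}=1/2$, and for $i\le L$ Hoeffding's inequality gives

$$2^{-k}\le\bar f_i\le e^{-k/128}\le\delta .$$

Since $0<U(T_i)\le\delta4^{-k}$, we have $0<\tau_i\le\delta2^{-k}$. The channels are therefore well defined.

Suppose $y$ is the all-ones vector $\mathbf 1$ with probability $2^{-k}r$. Dropping the index $i+1$, the output of the channel has density

$$\frac F{\bar f}\Big(r\,\mathbf 1_T+\frac{1-r\tau}{1-\tau}\,\mathbf 1_{T^c}\Big).\tag{7}$$

Taking $r=1$ proves (a).

In (b), Bayes' rule gives $r=r_i:=\mathbb E[g_i\mid y=\mathbf 1]/\bar g_i$, where the expectation is over a uniform content and its label. Define

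$$\beta_1=1+\kappa,\qquad \beta_{i+1}=\frac{1-r_i\tau_{i+1}}{r_i(1-\tau_{i+1})}.$$

Then (7) is proportional to $F(\mathbf 1_T+\beta_{i+1}\mathbf 1_{T^c})=g_{i+1}-(1-F_{i+1})$, which proves (b). These numbers are public, because swapping entries within rows preserves $U$ and carries any key to any other.

We now estimate $\beta_i$. Suppose $\beta_i\in[1/2,2]$ and $i\le L$. Given $y=\mathbf 1$, a second label of the same content has independent coordinates of mean $1/4$. Hoeffding's inequality gives

$$\mathbb E[F_i\mid y=\mathbf 1]\ge1-e^{-k/128}\ge1-\delta .$$

Also $\Pr(T_i\mid y=\mathbf 1)\le\delta$. Hence $\mathbb E[g_i\mid y=\mathbf 1]=\beta_i+O(\delta)$, while $|\bar g_i-1|\le\delta$. It follows that $\beta_i\beta_{i+1}=1+O(\delta)$. Induction over $L\le n$ steps gives the stated estimate. In particular, for large $n$,

$$1<\beta_i\le(1+\kappa)^2\quad(i\text{ odd}),\qquad (1+\kappa)^{-2}\le\beta_i<1\quad(i\text{ even}).\tag{8}$$

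For (c), note that $F_{L+1}=\frac12+\frac{\chi_1}4$ and $\mathbb E[y_1\mid x]=\chi_1/2$. Since $L+1$ is even,

$$\mathbb Ey_1=\frac{\beta_{L+1}-1}{4(\beta_{L+1}+1)}+O(\delta)=-\frac{\kappa}{4(2+\kappa)}+O(1/n)\le-\frac\kappa9 .\qquad∎$$

### B.2 Proof of Lemma 4.2

For $i<L$, the coefficient of $c_{i+1}$ in (4) is positive and at most $2\delta$. Also $\gamma^\ell\ge1/2$ and $\bar g_i\ge1/2$. Therefore $c_{i+1}\ge2c_i$.

By construction, $E$ vanishes on relays and at positions $t\ge2$. The discounted outflow from type $(i,j,\ell)$ has mass $\gamma^\ell\lambda^jc_i\bar g_i$ and content density $g_i/\bar g_i$. We compute $E$ at position $1$ of each level.

*Level $1$.* There is no inflow, so $E$ has density $\lambda^jg_1$.

*Levels $1<i<L$.* By Lemma 4.1(b) and (4), the inflow has density $\lambda^jc_i(g_i-(1-F_i))$. So $E$ has density $\lambda^jc_i(1-F_i)$.

*Level $L+1$.* The density $g_{L+1}/\bar g_{L+1}$ is a mixture of $\mathsf A_{L+1}$, with weight $1/(2\bar g_{L+1})$, and the law in Lemma 4.1(b). This is exactly the content law of the inflow. The masses agree by (4), so $E=0$.

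*Level $L$.* The channel leaves a deficit $\lambda^jc_L(1-\bar f_L)\mathsf A_L$. The relays of height $j$ supply $\gamma\mathfrak m_j\mathsf A_L$, where $\mathfrak m_j=\mathfrak m(j,1)+\mathfrak m(j,-1)$.

Under the profile $g_{L+1}$, the height increases with a public probability $p^+$. By (2) and Lemma 4.1(c),

$$p^+\le\tfrac12\big(1+b-\tfrac\kappa{18}\big)=\tfrac{1-b}2 .$$

Hence $\mathfrak m_j$ is public, and for $0\le j\le L+1$,

$$\mathfrak m_j\le c_L\bar g_L\lambda^j\Big(\frac{p^+}\lambda+(1-p^+)\lambda\Big)\le(1+\delta)\Big(1-\frac{b^2}2\Big)c_L\lambda^j .\tag{9}$$

So on type $(L,j,1)$, $E$ is a public multiple of $\mathsf A_L$, of mass at least $(b^2/2-2\delta)c_L\lambda^j\ge b^2c_L\lambda^j/4$.

We have shown that $E\ge0$. Its total mass satisfies

$$\frac{b^2c_L\lambda}4\le Z\le\sum_{j\ge1}\lambda^j\sum_{i\le L}2c_i\le\frac{4c_L\lambda}b .$$

Thus type $(L,1,1)$ has $\nu$-probability at least $b^3/16$.

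Since $\mathfrak m=E+\gamma\mathfrak mP$, we have $\mathfrak m/Z=\sum_{t\ge0}\gamma^t\nu P^t$. This gives the formulas for $\bar d$ and $d^{\pi_\theta}$.

Finally, level $1$ has $\mathfrak m$-mass $O(\ell)$, while $c_L\ge2^{L-1}$ and $(1-\gamma)\ell\le1$. Its $\bar d$-mass is therefore $O(2^{-L})$. By (9), the relays of height $L+1$ have $\bar d$-mass $O(\lambda^L)$. ∎

### B.3 Proof of Lemma 4.3

On each line type, $\bar d$ is a public multiple of $g_i$. The sums $\mathfrak m_j$ are also public. So $\mu$ is public and has uniform contents.

**The range of the ratio.** Let $I_0=[(1+\kappa)^{-1},1+\kappa]$ and $\bar w=\bar d/\mu$.

* On line states, $\bar w\in I_0$ by (8).
* In (2), the conditional mean of $z$ given $(v,y)$ has absolute value at most $\varepsilon_0/(1/2-b)\le\kappa/2$. So $|\bar w-1|\le\kappa/2$ on relays.
* Hence $|\mu-\bar d|\le\kappa\bar d$ on the core. Since $\bar d(\text{core})\le\gamma/4$ and $\bar d(\bot)\ge3\gamma/4$, we get $|\mu(\bot)/\bar d(\bot)-1|\le\kappa/3$.

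Thus $\bar w\in I_0$ everywhere.

Now fix $\theta$, and let $\eta=4\rho_1\in[1-\kappa/8,1+\kappa/8]$ and $w=d^{\pi_\theta}/\mu$. On the core, $w=\eta\bar w$. Also $w(s_0)=1$ and $|d^{\pi_\theta}(\bot)/\bar d(\bot)-1|\le\kappa/24$. Since $\kappa\le1/10$, both $w(s_0)/\eta$ and $w(\bot)/\eta$ lie in $I_0$. Therefore $w\in\eta I_0\subseteq[1/C,C]$ everywhere.

Moreover $\pi_\theta/\pi_b\le(1+\kappa/8)^2(1+\kappa)^2$. Both quantities in Assumption C are thus at most $(1+\kappa/8)^3(1+\kappa)^3\le C$.

**Proof of (b).** The measure $\mathsf R$ has total mass one and vanishes at $s_0$. Away from $s_0$,

$$\gamma\mu\bar P\le(1+\kappa)\gamma\bar d\bar P=(1+\kappa)\bar d\le(1+\kappa)^2\mu ,$$

so $\mathsf R\ge0$. Equation (5) says that $\mu$ solves the occupancy equation of $\pi_b$. Hence $d^{\pi_b}=\mu$, and $w=w^{\pi_\theta}$.

**Proof of (a).** It remains to construct the features. Let $\|\cdot\|_1$ denote the sum of the absolute coefficients of a polynomial in $x$. This norm is submultiplicative and bounds the polynomial on the cube.

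Let $\mathcal N=\{a\in\mathbb Z:|a|\le m,\ a\equiv n \bmod 2\}$. Let $\mathrm{Par}$ be the Lagrange interpolant of $a\mapsto(-1)^{(n-a)/2}$ on $\mathcal N$, and let $\mathrm{Van}(S)=\prod_{a\in\mathcal N}(S-a)^2$.

* If $|S_p|\le m$, then $\mathrm{Par}(S_p)=\chi_p$ and $\mathrm{Van}(S_p)=0$.
* If $|S_p|>m$, then $\mathrm{Van}(S_p)\ge1$.

As polynomials in $x$, they have degrees at most $m$ and $2m+2$, and norms at most $(m+1)(2n)^m$ and $(2n)^{2m+2}$.

The function $F_i$ is a multilinear polynomial in $\chi_1,\dots,\chi_k$ with coefficients in $[-1,1]$. Substitute $\mathrm{Par}(S_p)$ for each $\chi_p$, call the result $\tilde F_i$, and put

$$Y_i=\tilde F_i-\|\tilde F_i\|_1\sum_{p\le k}\mathrm{Van}(S_p).$$

Then $Y_i=F_i$ outside $T_i$, and $Y_i\le0$ on $T_i$. Also $\deg Y_i\le km$ and $\|Y_i\|_1\le n^{O(km)}$. By (8), on level $i$,

$$w=\mathrm{clip}_{\eta I_0}\Big(\eta(1+\kappa)^{\mp1}\big(1+(\beta_i-1)Y_i\big)\Big),$$

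with exponent $-1$ for odd $i$ and $+1$ for even $i$. Indeed, outside the tail the argument equals $w$ and lies in $\eta I_0$. On the tail it is at or below the lower endpoint for odd $i$, and at or above the upper endpoint for even $i$. In both cases that endpoint equals $w$.

Let $\phi_w$ be the indicator of the type, tensored with all multilinear monomials in $x$ of degree at most $km$, and scaled to norm one. States without a content get only an indicator, whose coefficient is their value of $w$. The dimension and $\|\zeta\|$ are both

$$n^{O(km)}=2^{O(\sqrt n\log^{5/2}n)}\le d .$$

Padding with zeros gives dimension $d$.

**Proof of (c).** Under $\mu$, contents are uniform, so $\mathbb Ey_1=0$ in (2). The type probabilities of $\mu\bar P$ are therefore public, and so are those of $\mathsf R$. At positions $t\ge2$, both $\mu$ and $\mu\bar P$ have uniform contents.

Fix a type $(i,j,1)$ with $i\ge2$, on which $\bar d$ has density $c\,g_i$. The inflow to this type consists of direct draws from $\mathsf A_i$ and of channel outputs. Under $\gamma\bar d\bar P$, the first part has mass $c(1-\bar f_i)$ and the second has mass at most $c\bar f_i\max(\beta_i,1)$.

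Under $\gamma\mu\bar P$, each mass is public and at most $1+\kappa$ times as large. By Lemma 4.1(a), the channel outputs now have law $\mathsf B_i$. So $\gamma(1-\kappa_b)\mu\bar P$ has density $A(1-F_i)+BF_i$, with public coefficients

$$0\le A,B\le\frac{c\max(\beta_i,1)}{1+\kappa}.$$

By (8), this bound is at most the constant density $c'$ of $\mu$, which is $c(1+\kappa)$ for odd $i$ and $c/(1+\kappa)$ for even $i$. The density of $\mathsf R$ is proportional to $(c'-A)(1-F_i)+(c'-B)F_i$, and both coefficients are nonnegative. ∎

### B.4 Proof of Lemma 4.4

Consider a walk that steps up with probability $(1+b)/2$ and is stopped at $0$ or $L+1$. Let $\varsigma$ be its stopping time. The solution of (3) is

$$h_j=\mathbb E_j\big[\gamma^{(2\ell+1)\varsigma}\,\mathbf 1\{\text{stop at }L+1\}\big]\in[0,1].$$

In particular, (2) is a probability law.

The unstopped walk from $1$ never visits $0$ with probability $2b/(1+b)\ge b$. It reaches $L+1$ in expected time $L/b$, so it takes more than $2L/b^2$ steps with probability at most $b/2$. Therefore

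$$h_1\ge\tfrac b2\gamma^H\ge\tfrac b8 .$$

We claim that every $\pi\in\Pi$ has $V^\pi(\bot)=H/2$ and

$$
V^\pi(j,z)=\frac H2+\frac z4+\sigma\varepsilon_0h_j,\qquad V^\pi(i,j,t,x)=\frac H2+\sigma\varepsilon_0h_j\,\gamma^{(L-i)\ell-t}.\tag{10}
$$

We check the Bellman equation. Except at states $(L+1,j,\ell,x)$, the next type under `go` is deterministic, and the equation is immediate. At $(L+1,j,\ell,x)$, formula (2) gives, for every label $y$,

$$
\begin{aligned}
\mathbb E[z/4\mid y]&=-\sigma\varepsilon_0(h_{j+1}-h_{j-1})\,y_1/4,\\
\mathbb E[h_{j+v}\mid y]&=\gamma^{-(2\ell+1)}h_j+(h_{j+1}-h_{j-1})\,y_1/4 .
\end{aligned}
$$

The terms in $y_1$ cancel. The backup equals $H/2+\sigma\varepsilon_0h_j\gamma^{-2\ell}$, which agrees with (10).

Define

$$\Delta=\gamma\varepsilon_0\,\mathbb E_{(i,j,1,x)\sim\nu}\big[h_j\gamma^{(L-i)\ell-1}\big].$$

It is public and at most $\varepsilon_0$. Type $(L,1,1)$ alone contributes at least $\varepsilon_0(b^3/16)(b/8)$. Also $Q^\pi(s_0,(a_1,a_2))=\gamma H/2+\Delta(\sigma a_1+a_2)$, which gives (6).

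For `go`, $Q^\pi$ is given by (10). For `reset`, it is the reward plus $\gamma\mathbb E_{\mathsf R}V^\pi$. This is affine in $\sigma$ with public coefficients, because the type probabilities of $\mathsf R$ are public. Hence $Q^\pi=Q^0+\sigma Q^1$.

Since $Q^0\pm Q^1\in[0,H]$, the features $\phi_Q=(Q^0,Q^1)/(\sqrt2H)$ and the parameter $\xi=\sqrt2H(1,\sigma)$ satisfy Definition 2.1. ∎

## C Missing Proofs for the Reduction

### C.1 Proof of Lemma 4.5

Draw the keys independently and uniformly. A *real* generator $\mathsf G_i$ returns a uniform content together with a label under $u_i$. A *fake* generator returns a uniform content and an independent uniform label.

**Generators from LPN.** Given an oracle pair $(a,o)\in\mathbb F_2^n\times\mathbb F_2$, draw a uniform $a'\in\mathbb F_2^n$. Form the block whose row $l$ is $\big((-1)^{a'_l},(-1)^{a'_l+a_l}\big)$, and give it the label $(-1)^{o+\sum_la'_l}$. Repeat $k$ times. An LPN oracle yields a real generator with a uniform key. A uniform oracle yields a fake generator.

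**The simulator.** We produce the learner's data step by step, as follows.

* Types drawn from $\mu$, $\nu$ or $\mathsf R$ are sampled from their public laws.
* A uniform content of level $i$ is drawn from $\mathsf G_i$, and its label is stored. This covers the first state of a transition and resets to positions $t\ge2$.
* Draws from $\mathsf A_i$ and $\mathsf B_i$ use rejection from $\mathsf G_i$, accepting when $f_i(y)=0$ and $f_i(y)=1$ respectively.
* A `go` step at position $\ell$ uses the stored label. The channel $\mathrm{Ch}_{i+1}$ is executed using $u_{i+1}$.

The simulator aborts, before showing the state, if it reaches a rare type. With trajectories it also aborts if $\ell$ consecutive actions are not resets.

By Lemmas 4.2 and 4.3(c), these rules cover every way in which a content of a level $i\ge2$ can arise. In a trajectory, a content that enters at position $1$ cannot have its label read without an abort. So every label that is read is a stored label. It is read only once, and given its content it is independent of everything generated earlier. The simulation is therefore exact until it aborts.

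**The abort probability.** With transitions, $\mu P^{\pi_b}\le\mu/\gamma$, so the abort probability is $O(T\lambda^L)$.

With trajectories, condition on the last reset. The law of the state at time $t$ is

$$(1-\kappa_b)^t\delta_{s_0}\bar P^t+\sum_{t'<t}\kappa_b(1-\kappa_b)^{t'}\mathsf R\bar P^{t'}\le(H+4/\kappa_b)\,\bar d .$$

Here we used $\delta_{s_0}\le H\bar d$, $\kappa_b\mathsf R\le2\bar d$, $\bar d\bar P\le\bar d/\gamma$ and $(1-\kappa_b)/\gamma\le1-\kappa_b/2$. The learner sees at most the first $T$ steps of each of $T$ trajectories. A union bound gives abort probability

$$O\big(T^2(H\lambda^L+(1-\kappa_b)^L)\big).$$

Since $H=O(L^2)$, both bounds are $o(1)$ when $c_0$ is small enough.

**Hybrids.** For $1\le i\le L+1$, hybrid $i$ changes the simulator in two ways.

* The generators $\mathsf G_2,\dots,\mathsf G_i$ are fake.
* Each channel into a level $i'\le i+1$ is replaced by the rejection procedure for $\mathsf B_{i'}$, run on $\mathsf G_{i'}$.

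Let $\mathrm{succ}_i$ be the probability, for uniform $\sigma$, that hybrid $i$ does not abort and the learner outputs $\sigma$.

Hybrid $1$ is the original simulator, because level $1$ is never visited and $\mathrm{Ch}_2$ is never executed. So $\mathrm{succ}_1\ge2/3-o(1)$.

In hybrid $L+1$, the bit $y_1$ in (2) is uniform, independent of all else, and used once. Averaging over it turns (2) into $(1+vb)/4$. The only other use of $\sigma$ is the reward at rare relays, which is never shown. So $\mathrm{succ}_{L+1}\le1/2$.

Now let $i\le L$. In hybrid $i$, the key $u_{i+1}$ is used only through $\mathsf G_{i+1}$. Make this generator fake. If $i=L$, the result is hybrid $L+1$. If $i<L$, each execution of $\mathrm{Ch}_{i+2}$ now receives a uniform label that is independent of all else. By Lemma 4.1(a), its output is an independent draw from $\mathsf B_{i+2}$. The resulting experiment has the same law as hybrid $i+1$.

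**The distinguisher.** It picks $\sigma$ and $i\in[L]$ uniformly, and draws $u_{i+2},\dots,u_{L+1}$ itself. It runs hybrid $i$ with $\mathsf G_{i+1}$ built from its oracle, and accepts if the learner outputs $\sigma$ within time $T$. Its advantage is

$$\frac{\mathrm{succ}_1-\mathrm{succ}_{L+1}}L\ge\frac{1/6-o(1)}L .$$

**Running time.** All public constants are rationals computable in time $\mathrm{poly}(n)$. The basic expectations are sums over the $4^k=\mathrm{poly}(n)$ patterns $(\chi_p,\mathbf 1\{|S_p|>m\})_{p\le k}$. The recursion for $\beta_i$ is fractional linear, so bit lengths stay polynomial.

Rejection sampling accepts with probability at least $2^{-k}=1/\mathrm{poly}(n)$. A channel with a known key is sampled by drawing the pattern, then the sums $S_p$, then the content. Each step can thus be simulated in time $\mathrm{poly}(n)$, within total variation $2^{-n^2}$. The advantage remains at least $1/(8L)$. Evaluating $\phi_w$ costs $\mathrm{poly}(d)$. ∎

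### C.2 Proof of the Lower Bounds in Theorem 3.1

By Lemmas 4.3 and 4.4, the instances satisfy Assumptions A–C. Let

$$\varepsilon=\frac\kappa{80}\cdot\frac{\varepsilon_0b^4}{128}\le\frac{\kappa\Delta}{80}.$$

We first show that each task reveals $\sigma$.

*Evaluation.* By (6), the two possible values of $J(\pi_0)$ are public and differ by at least $\Delta/2>2\varepsilon$.

*Stationarity.* Up to a term that does not depend on $\theta$,

$$J(\pi_\theta)=\frac{\kappa\Delta}{32}(\sigma\cos\theta+\sin\theta).$$

So $(J')^2=(\kappa\Delta/32)^2(1-\sigma\sin2\theta)$. Every $\varepsilon$-stationary $\theta$ therefore has $\sigma\sin2\theta>0$.

*Optimization.* Since $1/80<(\sqrt2-1)/32$, every $\varepsilon$-optimal $\theta$ has $\sigma\cos\theta+\sin\theta>1$. Squaring gives $\sigma\sin2\theta>0$.

Now let $L$ be the largest odd integer below $n^\alpha/2$. Since $\alpha>1/2$, we have $\mathrm{poly}(d)=2^{o(L)}$. For transitions take $\ell=1$, so that $H=O(L)$. For trajectories take $\ell=L$, so that $\sqrt H=O(L)$.

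For small $c=c(\kappa)$, an algorithm contradicting (a) or (b) runs in time at most $2^{c_0L}$. Lemma 4.5 then gives, for all large $n$, a distinguisher with time at most $2^{n^\alpha}$ and advantage at least $1/(8L)\ge1/n$. This contradicts LPN($\alpha$). ∎

### C.3 Proof of Theorem 3.2

Take $L$ as in C.2 and $\ell=L$. Let $\mathcal W_0$ be the set of ratios $w^{\pi_\theta}$ over all keys, signs and $\theta$. The learner receives this description in place of $\phi_w$. Each member is specified by $O(n^2)$ bits and the scalar $\eta$, and can be evaluated in time $\mathrm{poly}(n)$.

Part (a) follows from the proof of Property 2.3(a). Part (c) follows as in C.2, using the last sentence of Lemma 4.5.

For (b), we show that second moments reveal the keys. Let $X$ and $X'$ be entries in different rows of block $1$. If either is not selected by $u_i$, then $\mathbb E_U[g_iXX']=0$. If both are selected, exchangeability gives

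$$\mathbb E_U[g_iXX']=\frac{\mathbb E_U[g_i(S_1^2-n)]}{n(n-1)}.$$

For $n\ge3$, the function $S_1^2-n$ is orthogonal to every function of $\chi_1$ and the other blocks. The numerator therefore equals

$$-(\beta_i-1)\,\mathbb E_U\Big[F_i\,(S_1^2-n)\,\mathbf 1\{|S_1|>m\}\,\mathbf 1\{\max_{p\ge2}|S_p|\le m\}\Big].$$

We bound each factor from below.

* We have $|\beta_i-1|\ge\kappa/2$ and $F_i\ge4^{-k}$.
* By the central limit theorem, $m^2\ge2n$.
* Consecutive binomial probabilities differ by a factor of at most $n$. By the minimality of $m$, $U(|S_1|>m)\ge\delta4^{-k}/(k(n+1))$.
* The other blocks are independent of block $1$, and all of them have $|S_p|\le m$ with probability at least $1/2$.

Hence $|\mathbb E_U[g_iXX']|\ge n^{-O(1)}$.

On each line type, $\mu$ has uniform contents and the ratio is a multiple of $g_i$, by a factor in $[1/2,2]$. So $\mathrm{poly}(n)$ labeled examples of that type identify $u_i$. The multiple, and the values on states without a content, are then estimated by averaging.

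There are $\mathrm{poly}(n)$ types. Those of $\mu$-mass below $\varepsilon/\mathrm{poly}(n)$ contribute at most $\varepsilon/2$ to the squared error in total, and can be ignored. ∎

## D Missing Proof for Algorithm 1

**Proof of Theorem 5.1.** Let $G=\mathbb E\hat G$, let $Q^\pi=Q_{\xi^*}$, and put $D=V_\xi-V^\pi$. Importance weighting and the Bellman equation give

$$\mathbb E[R_\xi\mid s^{(0)}=s]=\big(D-\gamma^M(P^\pi)^MD\big)(s).$$

In particular, $G(\xi^*,\cdot)=0$.

Since $w^\pi\in[1/C,C]$,

$$\mu(P^\pi)^M\le C\,d^\pi(P^\pi)^M\le C\gamma^{-M}d^\pi\le C^2\gamma^{-M}\mu .$$

Write $\|\cdot\|_q$ for the norm of $L_q(\mu)$. Jensen's inequality and the choice of $q$ give

$$\|\gamma^M(P^\pi)^MD\|_q\le\gamma^{M(1-1/q)}C^{2/q}\|D\|_q\le e^{-M/(4H)}\|D\|_q .$$

As $q$ is even, Hölder's inequality yields

$$G(\xi,\xi^*)\ge\big(1-e^{-M/(4H)}\big)\|D\|_q^q\ge\frac{\|D\|_q^q}{8H}.\tag{11}$$

Put $B_0=(5H)^qC^M$ and $\varepsilon_1=(\varepsilon/H)^q/(8H)$. Each summand of $\hat G$ is bounded by $B_0$ and is $qB_0$-Lipschitz in each argument. Use a grid of mesh $\varepsilon_1/(20qB_0)$. By Hoeffding's inequality, $N=(qB_0/\varepsilon_1)^{O(1)}$ segments ensure $|\hat G-G|\le\varepsilon_1/4$ on all pairs of grid points, with probability at least $0.9$.

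Let $\xi^\circ$ be the grid point nearest to $\xi^*$. On this event,

$$
G(\hat\xi,\xi^*)\le\hat G(\hat\xi,\xi^\circ)+0.3\,\varepsilon_1\le\max_{\xi'}\hat G(\xi^\circ,\xi')+0.3\,\varepsilon_1\le0.6\,\varepsilon_1 .
$$

By (11), $\|V_{\hat\xi}-V^\pi\|_q\le\varepsilon/H$. Since $\mu(s_0)\ge1/H$, it follows that $|V_{\hat\xi}(s_0)-J(\pi)|\le\varepsilon$.

The grid is two-dimensional. Both its size and $N$ are therefore $(H/\varepsilon)^{O(q)}C^{O(M)}$, which gives the stated time.

For $M=1$, a segment is a transition. With trajectories, a segment is read from a fresh trajectory after a geometric time of mean less than $H$. Truncating these times at $O(H\log N)$ changes the success probability by at most $0.1$. ∎
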